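# Point identification of the natural indirect effect under an unknown logistic shift, and the cost of a categorical mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary outcome, Doretti and Stanghellini (2024) bound log odds-ratio natural effects by letting unmeasured confounding act as an unknown shift of the logistic predictor. Allowing for a mediator of any type, we ask when the identified interval of the indirect effect reduces to a point, and how short it can be otherwise. A non-null indirect effect is point identified only if the predictor has an absolutely continuous law under the reference distribution of the mediator. For each such law and each effect size, exactly one law under the active exposure level gives point identification. Discrete mediators are therefore excluded. For a mediator with $k$ levels, whose probabilities the exposure changes by a factor of at most $e^{\lambda}$, we find the exact rate at which the interval can concentrate around a value $\theta>0$. If $\theta<\lambda$ the rate is geometric, and its ratio is an explicit elliptic nome. If $\theta=\lambda$ it is $\exp\{-(\pi+o(1))\sqrt k\}$, whatever the value of $\lambda$. If $\theta>\lambda$, concentration is impossible.

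## 1 Introduction

Natural effects split the effect of an exposure into a part transmitted by a mediator and a remainder (Pearl, 2001). With a binary outcome they are often reported as odds ratios (VanderWeele and Vansteelandt, 2010; Doretti et al., 2022). Their identification rests on untestable assumptions, and many ways of weakening these have been studied (Imai et al., 2010; Ding and VanderWeele, 2016; Ohnishi and Li, 2026).

Doretti and Stanghellini (2024) replace cross-world independence with a condition called Partially Constant Cross-World Dependence (PC-CWD), and let the counterfactual logits differ from the observed ones by an arbitrary constant $\psi$. For a binary mediator they show that natural effects stay bounded as $\psi$ ranges over the real line. A conditional odds ratio would not depend on $\psi$ at all. The indirect effect depends on it only because the mediator is averaged out, so one may ask for which mediators this dependence disappears.

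The closest earlier answer is an example. The bridge distributions of Wang and Louis (2003) preserve the logistic form under marginalization, and Tchetgen Tchetgen (2014) used them as mediator errors to obtain odds-ratio effects without a rare outcome assumption. His formulas do not involve the outcome intercept. For a normal mediator the effect does vary with the baseline risk; see Li (2026) for recent computations. To our knowledge, the mediators with this invariance have not been characterized, and it is not known how closely a categorical mediator can approach it.

In this paper, we settle both points. Theorem 1 describes all laws at which the indirect effect is point identified. It follows once the problem is recognized as one about rank-one perturbations, in the sense of Aronszajn (1957) and Donoghue (1965). Theorem 2, the main result, gives matching upper and lower rates for mediators with $k$ levels. It resembles the Zolotarev problem of rational approximation (Gonchar, 1969), except that the poles are free and the constraint falls on the ratios of two sets of residues. We show that this constraint leads to a potential problem on an annulus. Our constructions adapt those of Gonchar and López Lagomasino (1978) and Newman (1964).

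Section 2 sets out the model. Sections 3 and 4 deal with point and interval identification, Section 5 gives examples, and Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2 Background

### 2.1 Notation and assumptions

Let $X$ be the exposure, $Y$ the binary outcome and $M$ the mediator, which may be categorical, continuous or multivariate. We work within a stratum of the observed covariates and omit them from the notation. Counterfactuals are written $M(x)$ and $Y(x,m)$, and consistency and composition are assumed. The active and reference exposure levels are $x$ and $x^\star$. The outcome regression is
$$\operatorname{logit}P(Y=1\mid X=x,M=m)=r(x,m),$$
where $r$ is an arbitrary real-valued function.

We assume that:

*(i)* there is no unmeasured exposure-mediator confounding, so that the laws of $M(x)$ and $M(x^\star)$ are identified;

*(ii)* the law of $M(x^\star)$ is absolutely continuous with respect to that of $M(x)$;

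*(iii)* there is $\psi\in\mathbb R$ such that, for $x'\in\{x,x^\star\}$ and almost every $m$,
$$\operatorname{logit}P\{Y(x,M(x'))=1\mid M(x')=m\}=\psi+r(x,m).\tag{1}$$

Assumption *(ii)* is the usual positivity condition, which the logistic mediator model of Doretti and Stanghellini satisfies automatically. Assumption *(iii)* combines their shift parametrization with PC-CWD. It is a substantive restriction, since the same $\psi$ applies at every mediator level.

### 2.2 The identified set

We call $r(x,M)$ the *score*. Let $\mu_0$ and $\mu_1$ be the laws of $r(x,M(x^\star))$ and $r(x,M(x))$. Both are identified, and $\mu_0\ll\mu_1$ by *(ii)*. Put
$$p_i(t)=\int\frac{t}{t+e^{-r}}\,\mu_i(dr),\qquad i=0,1.\tag{2}$$
By (1), $P\{Y(x,M(x^\star))=1\}=p_0(e^\psi)$ and $P\{Y(x)=1\}=p_1(e^\psi)$. The log odds-ratio Natural Indirect Effect (NIE) is therefore
$$N(\psi)=\operatorname{logit}p_1(e^\psi)-\operatorname{logit}p_0(e^\psi).\tag{3}$$

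Like Doretti and Stanghellini, we leave $\psi$ unrestricted. With a continuous exposure, the data exclude no value of it. To see this, generate the counterfactual mediators independently of $X$, take an independent standard logistic variable $U$, and set
$$Y(x',m)=\mathbb 1\{U\le r(x',m)+\psi\,\mathbb 1(X\ne x')\}.$$
This reproduces the observed law and satisfies (1). The identified set is thus the interval $N(\mathbb R)$. Every valid bound contains it, so lower bounds on its length apply to any method.

## 3 Point identification

The NIE is point identified at $\theta$ when $N\equiv\theta$. By (3), this means
$$p_1=\frac{e^\theta p_0}{1+(e^\theta-1)p_0}.\tag{4}$$
Formula (2) extends $p_i$ analytically to $\mathbb C\setminus(-\infty,0]$.

**Theorem 1.** *For every probability law $\mu_0$ on $\mathbb R$ and every $\theta\in\mathbb R$, there is exactly one probability law $\mu_1$ with $N\equiv\theta$. If $\theta=0$, it is $\mu_0$. If $\theta\ne0$, it satisfies $\mu_0\ll\mu_1$ if and only if $\mu_0$ is absolutely continuous. The densities of the absolutely continuous parts are related by*
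$$f_1(r)=\frac{e^\theta f_0(r)}{\bigl|1+(e^\theta-1)\,p_0(-e^{-r}+\mathrm i0)\bigr|^2}\quad\text{for almost every } r.\tag{5}$$

The proof is in Appendix A. The map in (4) is known in non-commutative probability, where it takes the law of $e^r$ to a Boolean convolution power (Speicher and Woroudi, 1997).

Hence a non-null NIE is never point identified with a binary, categorical or count mediator, or with any mediator that has an atom under the reference level. Conversely, every absolutely continuous $\mu_0$ and every $\theta$ occur in a point identified model: take a real mediator with $r(x,m)=m$. Since $N$ is real analytic, these conclusions are unchanged if $\psi$ is confined to a non-degenerate interval.

## 4 Interval identification

Theorem 1 does not say how short the interval can be for a categorical mediator. To pose this question we must quantify overlap. Otherwise, a binary mediator switched almost deterministically by the exposure would make $N$ almost constant.

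For $\lambda>0$, let $\mathcal D_k(\lambda)$ be the set of pairs $(\mu_0,\mu_1)$ with a common support of at most $k$ points and
$$e^{-\lambda}\le d\mu_1/d\mu_0\le e^{\lambda}.$$
These are exactly the score laws of mediators with at most $k$ levels whose probabilities change by a factor of at most $e^\lambda$ in either direction. The scores themselves are unrestricted. Define
$$E_k(\theta,\lambda)=\inf_{\mathcal D_k(\lambda)}\ \sup_{\psi\in\mathbb R}|N(\psi)-\theta|.$$
For any such mediator, an identified interval with midpoint $\theta$ has length at least $2E_k(\theta,\lambda)$. Exchanging $\mu_0$ and $\mu_1$ changes the sign of $N$, so we take $\theta>0$.

Let $\mathsf K(\sigma)$ be the complete elliptic integral of the first kind with modulus $\sigma$, and write $\mathsf K'(\sigma)=\mathsf K(\sqrt{1-\sigma^2})$. For $0<\theta<\lambda$, define $\sigma$, $\ell$ and $q$ by
$$\frac{\mathsf K'(\sigma)}{\mathsf K(\sigma)}=\frac{2\pi}{\lambda},\qquad
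\ell=\operatorname{cn}\Bigl\{\Bigl(1-\frac\theta\lambda\Bigr)\mathsf K(\sigma);\sigma\Bigr\},\qquad
q(\theta,\lambda)=\exp\Bigl\{-\pi\frac{\mathsf K'(\ell)}{\mathsf K(\ell)}\Bigr\},\tag{6}$$
where cn is the Jacobi elliptic function.

**Theorem 2.** *Let $\theta,\lambda>0$ and write $E_k=E_k(\theta,\lambda)$. Below, $c_0$ is a positive constant depending only on $\theta$ and $\lambda$.*

*(a) If $\theta<\lambda$, then*
$$\lim_{k\to\infty}E_k^{1/k}=q(\theta,\lambda),\qquad\text{and}\qquad E_k\ge\frac{c_0}{k}\,q(\theta,\lambda)^k\ \text{ for all }k.$$

*(b) If $\theta=\lambda$, then*
$$\lim_{k\to\infty}\frac{\log E_k}{\sqrt k}=-\pi,\qquad\text{and}\qquad E_k\le c_0e^{-\pi\sqrt k}\ \text{ for all }k.$$

*(c) If $\theta>\lambda$, then $0\le E_k-(\theta-\lambda)\le c_0e^{-\pi\sqrt k}$ for all $k$.*

Thus the number of levels needed to confine the NIE to $\theta\pm\epsilon$ is asymptotic to $\log(1/\epsilon)/\log(1/q)$ when $\theta<\lambda$, and to $\pi^{-2}\log^2(1/\epsilon)$ when $\theta=\lambda$.

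Part (c) follows from part (b). Indeed, for finitely supported laws,
$$N(-\infty)=\log\frac{\int e^r d\mu_1}{\int e^r d\mu_0},\qquad N(+\infty)=\log\frac{\int e^{-r}d\mu_0}{\int e^{-r}d\mu_1}.\tag{7}$$
Both limits are at most $\lambda$, so $E_k\ge\theta-\lambda$. The triangle inequality gives $E_k\le\theta-\lambda+E_k(\lambda,\lambda)$.

Parts (a) and (b) rest on the following observation. Put $a=e^{\theta/2}$ and
$$h_0=a^{-1}+(a-a^{-1})p_0,\qquad h_1=a-(a-a^{-1})p_1,\qquad F=h_0h_1-1.$$
Expanding the product gives, at $t=e^\psi$,
$$F=(e^\theta-1)\,p_0(1-p_1)\bigl\{1-e^{N(\psi)-\theta}\bigr\}.\tag{8}$$
A short interval therefore makes $F$ small on the positive axis, which $h_0$ maps onto $(a^{-1},a)$.

For non-real $t$, on the other hand,
$$\operatorname{Im}p_i(t)=\operatorname{Im}t\int\frac{e^{-r}}{|t+e^{-r}|^2}\,\mu_i(dr).\tag{9}$$
The overlap condition then gives $\operatorname{Im}h_1=-L\operatorname{Im}h_0$ for some $L=L(t)\in[e^{-\lambda},e^\lambda]$. Since $F/h_0=h_1-1/h_0$, we have $\operatorname{Im}(F/h_0)=(|h_0|^{-2}-L)\operatorname{Im}h_0$. Hence
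$$|F(t)|\ge b\{h_0(t)\},\qquad b(\zeta)=|\zeta|\,|\operatorname{Im}\zeta|\,\operatorname{dist}\bigl(|\zeta|^{-2},[e^{-\lambda},e^{\lambda}]\bigr).\tag{10}$$
This also holds, trivially, at real or infinite $t$ where $h_0$ is finite and non-zero.

So $F$ is small when $h_0$ lies in the segment $J_\theta$, and cannot be small when $h_0$ lies outside the annulus $A_\lambda$ and away from the real axis, where
$$J_\theta=[e^{-\theta/2},e^{\theta/2}],\qquad A_\lambda=\{\zeta:e^{-\lambda/2}<|\zeta|<e^{\lambda/2}\}.$$
As $F$ is rational of degree at most $2k$, this transition has a cost determined by the capacity of the segment in the annulus. The rate changes at $\theta=\lambda$ because the segment then reaches the boundary.

Appendix B computes the capacity and Appendix C proves the lower bounds. Appendices D and E construct mediators attaining the two rates.

## 5 Examples

The bridge density $\sin(\phi\pi)/[2\pi\{\cosh(\phi r)+\cos(\phi\pi)\}]$, with $0<\phi<1$, gives $p_0(t)=t^\phi/(1+t^\phi)$. The law $\mu_1$ of Theorem 1 is then the translate of $\mu_0$ by $\theta/\phi$, which recovers the known example. For $\phi=1/2$ the density ratio lies between $e^{-\theta}$ and $e^\theta$, so a continuous mediator attains the boundary case $\theta=\lambda$ with no error. The unbounded support of the bridge law is not needed when $\theta<\lambda$: Appendix D gives point identified pairs with bounded scores.

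For $\lambda\le1$, the modulus in (6) satisfies $\sigma^2<10^{-7}$, and $\ell$ is very close to $\sin\{\pi\theta/(2\lambda)\}$. Table 1 reports $1/q$, the asymptotic factor gained per additional mediator level in the best case.

| $\theta/\lambda$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $1/q$ | 646 | 101 | 23.1 | 8.5 | 4.6 |

*Table 1: Rounded values of $1/q(\theta,\lambda)$ for $\lambda\le1$.*

A given mediator can be far from the best case. Consider the lung cancer models fitted by Doretti and Stanghellini, for males with a body mass index of 28.5, and contrast 50 with 10 pack-years. The published coefficients give emphysema probabilities of 0.283 and 0.167, and a mediator coefficient of 1.250. The two limits in (7) are then 0.186 and 0.099, so the shift alone leaves the NIE undetermined by a factor of almost two.

Finally, the obstruction in Theorem 1 is specific to the indirect effect. The direct and total effects compare two different score functions, whose laws are not tied by *(ii)*. Suppose that the same shift applies at both exposure levels and that $M$ is binary, with $P(M=1)=1/4$ under both. Let the outcome odds at $m=0,1$ be $(1,3)$ under $x^\star$ and $(5,5/3)$ under $x$. The two marginal odds are
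$$\frac32\cdot\frac{t(1+2t)}{1+5t/2}\qquad\text{and}\qquad\frac{25}6\cdot\frac{t(1+2t)}{1+5t/2}.$$
The direct and total effects therefore equal $\log(25/9)$ for every $\psi$.

## 6 Discussion

Under a common logistic shift, a non-null NIE can be point identified with a continuous mediator, but not with a discrete one. With $k$ levels, the unavoidable ambiguity decays geometrically for effects below the overlap bound, and root-exponentially for effects equal to it. The shift can also be read as a change of baseline risk between populations with the same mediator laws and conditional odds ratios. In that reading, the results say when an odds-ratio NIE is transportable.

Point identification is exceptional even for continuous mediators, since each $\mu_0$ admits only a one-parameter family of laws $\mu_1$. Theorem 2 determines the exponential rates, but not the exact prefactors or the optimal mediator for a fixed $k$. It also uses the whole range of $\psi$, and information on the counterfactual prevalence could give shorter intervals. All statements concern population quantities, and sampling variability would have to be added in applications.

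## Appendix A: Laws with a constant indirect effect

A non-negative function on $(0,\infty)$ extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}t\cdot\operatorname{Im}p(t)\ge0$ if and only if
$$p(t)=\alpha+\beta t+\int_{(0,\infty)}\frac{t}{t+u}\,\nu(du),$$
where $\alpha,\beta\ge0$ and $\int(1+u)^{-1}\nu(du)<\infty$. The representation is unique (Schilling et al., 2012, Chapter 6, in particular Theorem 6.2). The functions of the form (2) are exactly those members of this class with $p(0+)=0$ and $p(\infty)=1$.

The Möbius map in (4) preserves both half-planes and the interval $(0,1)$, and it fixes 0 and 1. This proves the existence and uniqueness of $\mu_1$, and the claim for $\theta=0$.

Let $\theta\ne0$. Taking imaginary parts in (4) gives, in the upper half-plane,
$$\operatorname{Im}p_1=\frac{e^\theta\operatorname{Im}p_0}{|1+(e^\theta-1)p_0|^2}\le\frac{e^\theta}{(e^\theta-1)^2\operatorname{Im}p_0}.\tag{11}$$
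By (9), $\pi^{-1}\operatorname{Im}p_i(-s+\mathrm i\eta)$ is the Poisson integral of $u\,\nu_i(du)$, where $\nu_i$ is the image of $\mu_i$ under $r\mapsto e^{-r}$.

We use the boundary theorems of Fatou and de la Vallée Poussin (see Simon, 2005, Chapter 11). As $\eta\downarrow0$, $p_i(-e^{-r}+\mathrm i\eta)$ has a finite limit with imaginary part $\pi f_i(r)$ for Lebesgue-almost every $r$. Moreover, the singular part of $\mu_i$ is carried by the Lebesgue-null set $\mathcal Z_i$ on which the imaginary part tends to infinity.

The equality in (11) now gives (5). If $\mu_0$ is absolutely continuous, then $f_1>0$ almost everywhere on $\{f_0>0\}$, so $\mu_0\ll\mu_1$. Conversely, the inequality in (11) shows that $\mathcal Z_0$ and $\mathcal Z_1$ are disjoint; this is the Aronszajn–Donoghue argument. Hence $\mu_1(\mathcal Z_0)=0$. If $\mu_0\ll\mu_1$, then $\mu_0(\mathcal Z_0)=0$, and $\mu_0$ has no singular part. ∎

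## Appendix B: Capacity of a segment in an annulus

Write $g_\Omega$ for the Green function of a domain $\Omega$, with singularity $-\log|\zeta-\zeta'|$. For $\theta<\lambda$, the Green equilibrium measure of $J_\theta$ in $A_\lambda$ is a probability measure on $J_\theta$ with no atoms. Its potential equals a constant $V=V(\theta,\lambda)$ on $J_\theta$ and is at most $V$ elsewhere (Saff and Totik, 1997, Section II.5). The function harmonic in $A_\lambda\setminus J_\theta$ with boundary values 1 on $J_\theta$ and 0 on $\partial A_\lambda$ has Dirichlet integral $2\pi/V$. We show that
$$q(\theta,\lambda)=e^{-2V(\theta,\lambda)}.\tag{12}$$

Put $w=\log\zeta$. By symmetry, $2\pi/V$ is four times the Dirichlet integral over the rectangle $0<\operatorname{Re}w<\lambda/2$, $0<\operatorname{Im}w<\pi$. The boundary values there are 1 on $[0,\theta/2]$ and 0 on the right side, with zero normal derivative elsewhere.

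The map $w\mapsto\operatorname{sn}^2\{2\mathsf K(\sigma)w/\lambda;\sigma\}$ takes the rectangle onto the upper half-plane. It takes the two boundary pieces to $[0,s^2]$ and $[1,\sigma^{-2}]$, where $s=\operatorname{sn}\{\mathsf K(\sigma)\theta/\lambda;\sigma\}$. A Möbius map sends these to $[0,1]$ and $[\ell^{-2},\infty]$, because their cross-ratio is
$$\frac{s^2(1-\sigma^2)}{1-\sigma^2s^2}=\ell^2 .$$
The last two intervals are the images under $\operatorname{sn}^2(\cdot\,;\ell)$ of the horizontal sides of a rectangle of width $\mathsf K(\ell)$ and height $\mathsf K'(\ell)$. Thus $2\pi/V=4\mathsf K(\ell)/\mathsf K'(\ell)$, which is (12). In particular, $V$ is smooth on $\{0<\theta<\lambda\}$.

## Appendix C: Lower bounds

Let $\theta\le\lambda$, fix a pair in $\mathcal D_k(\lambda)$, and put $\epsilon=\sup_\psi|N(\psi)-\theta|$. Theorem 1 gives $\epsilon>0$, so $F\not\equiv0$. We may assume $\epsilon\le\min(1,\theta)$, since otherwise the bounds are immediate. The positive constants $c_1,c_2,\dots$ do not depend on $k$ or on the pair.

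Since $N\ge0$, we have $p_1\ge p_0$ on the positive axis. Then (8) gives
$$|F(t)|\le c_1\epsilon\,\{h_0(t)-a^{-1}\}\{a-h_0(t)\},\qquad t>0.\tag{13}$$

**Lemma.** *Let $\Omega\supset(a^{-1},a)$ be a bounded domain whose boundary consists of finitely many arcs, with $0\notin\overline\Omega$. Let $Q$ be a polynomial with $|Q|\le b$ on $\partial\Omega$. Then there are at most $2k$ points $\zeta_j\in\Omega$ such that*
$$\sum_jg_\Omega(\zeta,\zeta_j)\ge\log\frac{|Q(\zeta)|}{c_1\epsilon(\zeta-a^{-1})(a-\zeta)},\qquad a^{-1}<\zeta<a.\tag{14}$$

*Proof.* Let $O=h_0^{-1}(\Omega)$, an open subset of the Riemann sphere. Let $t_j$ be the zeros of $F$ in $O$, repeated by multiplicity, and put $\zeta_j=h_0(t_j)$. There are at most $2k$ of them.

By (10), the rational function $Q(h_0)/F$ has modulus at most 1 at the points of $\partial O=h_0^{-1}(\partial\Omega)$ where $F\ne0$. As $\partial O$ has no isolated points, the same holds on all of $\partial O$. The function
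$$\log|Q(h_0)/F|-\sum_jg_\Omega(h_0,\zeta_j)$$
is subharmonic on $O$ away from the $t_j$. It is bounded above near each $t_j$, because $g_\Omega(h_0(t),\zeta_j)\ge-\log|t-t_j|-O(1)$ in a local coordinate. It therefore extends subharmonically to $O$. Its upper limit on $\partial O$ is at most 0, so it is non-positive by the maximum principle. Evaluating at $t>0$ and using (13) gives (14). ∎

We shall use $Q_\rho(\zeta)=(\zeta^2-\rho^2)(\zeta^2-\rho^{-2})$. On the circles $|\zeta|=\rho^{\pm1}$ it is bounded by a constant times $|\operatorname{Im}\zeta|$, uniformly for $\rho$ in a bounded subset of $(1,\infty)$.

**The case $\theta<\lambda$.** Take $\Omega=A_{\lambda+1/k}$, with outer radius $\rho$. On its boundary, $b(\zeta)\ge c_2k^{-1}|\operatorname{Im}\zeta|$. The lemma therefore applies with $Q=c_3k^{-1}Q_\rho$. On $J_\theta$, $|Q_\rho|$ is bounded away from zero uniformly in $k$, so the right side of (14) is at least $\log\{c_4/(k\epsilon)\}$.

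Integrating (14) against the equilibrium measure of $J_\theta$ in $\Omega$ gives
$$\log\frac{c_4}{k\epsilon}\le2kV(\theta,\lambda+1/k)=2kV(\theta,\lambda)+O(1).$$
By (12), this is the lower bound in part (a).

**The case $\theta=\lambda$.** Fix $\alpha\in(\pi/2,\pi)$; the constants may now depend on $\alpha$. Put
$$W=\{\zeta\ne a:|\arg(a-\zeta)|<\alpha\},\qquad W^{-1}=\{1/\zeta:\zeta\in W\}.$$
Let $\Omega$ be the component of $A_{\lambda+1}\cap W\cap W^{-1}$ that contains $(a^{-1},a)$, and let $\rho=e^{(\lambda+1)/2}$.

A point of $\partial W$ at distance $s$ from $a$ has $|\operatorname{Im}\zeta|=s\sin\alpha$ and $|\zeta|\ge a+s|\cos\alpha|$. Since $a^2=e^\lambda$, it follows that $b(\zeta)\ge c_5|\zeta-a|^2$ on $\partial\Omega\cap\partial W$. By inversion, $b(\zeta)\ge c_5|\zeta-a^{-1}|^2$ on $\partial\Omega\cap\partial W^{-1}$. On the two circles, $b(\zeta)\ge c_5|\operatorname{Im}\zeta|$. The lemma thus applies with
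$$Q=c_6(\zeta-a)^2(\zeta-a^{-1})^2Q_\rho .$$

Fix $s_0\in(0,a-1)$. For $0<s\le s_0$, the right side of (14) is at least $\log(c_7s/\epsilon)$ both at $\zeta=a-s$ and at $\zeta=1/(a-s)$. Add these two inequalities, using $g_\Omega\le g_W$ in the first and $g_\Omega\le g_{W^{-1}}$ in the second. If $\epsilon<s_0$, integration against $ds/s$ over $(\epsilon,s_0)$ gives
$$T^2+2T\log c_7\le\sum_j\{G(\zeta_j)+G(1/\zeta_j)\},\tag{15}$$
where
$$T=\log\frac{s_0}\epsilon,\qquad G(\zeta)=\int_0^{s_0}g_W(a-s,\zeta)\,\frac{ds}s .$$

With $\beta=\pi/(2\alpha)$, the map $\zeta\mapsto w=(a-\zeta)^\beta$ takes $W$ onto the right half-plane. Hence
$$g_W(a-s,\zeta)=\log\Bigl|\frac{s^\beta+\bar w}{s^\beta-w}\Bigr|\le\log\Bigl|\frac{s^\beta+|w|}{s^\beta-|w|}\Bigr|,$$
and therefore
$$G(\zeta)\le\frac1\beta\int_0^{(s_0/|a-\zeta|)^\beta}\log\Bigl|\frac{1+v}{1-v}\Bigr|\frac{dv}v .$$
The last integral, taken over $(0,\infty)$, equals $\pi^2/2$. Thus $G\le\pi\alpha$ everywhere.

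One of $\zeta_j$ and $1/\zeta_j$ has modulus at most 1, and so lies at distance at least $a-1$ from $a$. At that point $G\le\eta(s_0)$, where $\eta(s_0)\to0$ as $s_0\to0$. The right side of (15) is therefore at most $2k\{\pi\alpha+\eta(s_0)\}$, and
$$\limsup_{k\to\infty}\frac{\log(1/E_k)}{\sqrt k}\le\sqrt{2\pi\alpha+2\eta(s_0)}.$$
Letting $s_0\downarrow0$ and then $\alpha\downarrow\pi/2$ gives the lower bound in part (b). ∎

## Appendix D: Construction for $\theta<\lambda$

Fix $\theta<\theta'<\lambda'<\lambda$, and put $A=A_{\lambda'}$ and $\rho=e^{\lambda'/2}$. We first build a point identified pair whose density ratio is a polynomial in a suitable coordinate. We then discretize both laws with a single Gauss rule.

**Step 1: a conformal map.** Map the upper half of $A$ conformally onto the upper half-plane, sending a point of $(e^{\theta'/2},\rho)$ to infinity. By reflection we obtain a conformal map $\chi$ from $A$ onto the complement in the sphere of a set $S$. This set is the union of two disjoint compact real intervals, the images of the two circles. Since $\chi$ is real on the circles, it extends analytically across them.

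Let $I$ be the convex hull of $S$. The map $\chi$ is increasing on $J_{\theta'}$, and $\Gamma=\chi(J_{\theta'})$ is a compact interval to the right of $I$.

**Step 2: a polynomial density ratio.** Choose a smooth monotone function $L_*$ on $I$, constant on each component of $S$, such that $L_*\{\chi(\zeta)\}=|\zeta|^{-2}$ on $\partial A$. Take real polynomials $P_n\to L_*$ in $C^3(I)$. For small real $s$, consider on $\partial A$ the function
$$-\tfrac12\log(P_n\circ\chi+s)-\log|\zeta|.$$
The difference between its angular means on the outer and inner circles converges to
$$\tfrac12\log\frac{\rho^2+s}{\rho^{-2}+s}-2\log\rho,$$
which changes sign at $s=0$. We can thus choose $s=s_n\to0$ so that the two means agree. The resulting boundary functions are even in the angle and tend to zero in $C^3$.

Because the means agree, the harmonic extension to $A$ has no $\log|\zeta|$ term. It is therefore $\operatorname{Re}\eta_n$ for a Laurent series $\eta_n$ with real coefficients. The $j$th Fourier coefficients of the boundary functions are $o(1)j^{-3}$, uniformly in $j\ge1$, so $\eta_n\to0$ in $C^1(\overline A)$.

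Fix a large $n$, and put $H(\zeta)=\zeta e^{\eta_n(\zeta)}$ and $L=P_n+s_n$. Then
$$e^{-\lambda}\le L\le e^\lambda\ \text{ on }I,\qquad |H|^{-2}=L\circ\chi\ \text{ on }\partial A,\qquad\operatorname{Re}(\zeta H'/H)>0\ \text{ on }\overline A .$$
The last property shows that $\arg H$ increases from 0 to $\pi$ along each upper semicircle. Hence $H$ maps the upper half of $A$ into the upper half-plane. The same property shows that $H$ is increasing on $[\rho^{-1},\rho]$. As $H$ is close to the identity, there are $z_0<z_1$ in $\Gamma$ at which $\tilde H=H\circ\chi^{-1}$ equals $a^{-1}$ and $a$.

**Step 3: a point identified pair.** Define
$$\Phi_0=\frac{\tilde H-a^{-1}}{a-a^{-1}},\qquad\Phi_1=\frac{a-1/\tilde H}{a-a^{-1}}.$$
Both functions are bounded and analytic off $S$, real on the rest of the real line, and map the upper half-plane into itself. They equal 0 at $z_0$ and 1 at $z_1$. Their boundary values on $S$ from above satisfy $\operatorname{Im}\Phi_1=L\operatorname{Im}\Phi_0$. The algebra behind (8) gives
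$$\operatorname{logit}\Phi_1-\operatorname{logit}\Phi_0=\theta\quad\text{on }(z_0,z_1).\tag{16}$$

Cauchy's formula reads $\Phi_i(z)=\Phi_i(\infty)+\pi^{-1}\int_S(u-z)^{-1}\operatorname{Im}\Phi_i(u+\mathrm i0)\,du$. Subtracting the value at $z_0$, we obtain
$$\Phi_i(z)=\int\kappa(z,u)\,\nu_i(du),$$
where
$$\kappa(z,u)=\frac{(z-z_0)(z_1-u)}{(z_1-z_0)(z-u)},\qquad\nu_i(du)=\frac{(z_1-z_0)\operatorname{Im}\Phi_i(u+\mathrm i0)}{\pi(z_1-u)(z_0-u)}\,du .$$
Setting $z=z_1$ shows that $\nu_0$ and $\nu_1=L\nu_0$ are probability measures on $S$. For $z_0<z<z_1$ and $u\in I$,
$$\operatorname{logit}\kappa(z,u)=\log\frac{z-z_0}{z_1-z}+\log\frac{z_1-u}{z_0-u}.\tag{17}$$
We take the first term as the shift $\psi$ and the second as the score $r$. By (16), the resulting pair has $N\equiv\theta$.

**Step 4: discretization.** Let $d=\deg L$ and, for large $k$, set $n=2k-2-d$. We use the following result of Bagby (1969), together with the conformal invariance of $V$. There are monic polynomials $\omega_n$ and $\xi_n$ of degree $n$, with zeros in $\Gamma$ and in $S$ respectively, such that $Z=\omega_n/\xi_n$ satisfies
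$$\Bigl(\max_\Gamma|Z|\big/\min_S|Z|\Bigr)^{1/n}\longrightarrow e^{-V(\theta',\lambda')}.$$

The polynomial $\omega_n$ has constant sign on $I$. Take the $k$-point Gauss rule for $\nu_0/|\omega_n|$, and multiply each weight by the value of $|\omega_n|$ at its node. Call the resulting positive measure $\hat\nu_0$, and put $\hat\nu_1=L\hat\nu_0$. The Gauss rule is exact up to degree $2k-1=n+1+d$, so
$$\int\frac P{\omega_n}\,d\hat\nu_i=\int\frac P{\omega_n}\,d\nu_i\qquad\text{for }\deg P\le n+1,\ i=0,1.\tag{18}$$
Taking $P=\omega_n$ shows that both $\hat\nu_i$ are probability measures. The nodes lie in $I$, so through (17) these measures define a pair in $\mathcal D_k(\lambda)$. At most one node lies in the gap $I\setminus S$ (Szegő, 1975, Section 3.41). Call it $u_*$; if there is none, let $u_*$ be any point of $S$.

Fix $z\in(z_0,z_1)$, and let $w(u)$ be either $\kappa(z,u)$ or $1-\kappa(z,u)$. In both cases $w$ is positive on $I$ and equals a linear polynomial divided by $z-u$. Put
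$$\Delta(u)=w(u)\,\frac{u-u_*}{z-u_*}\,\frac{Z(z)}{Z(u)}.$$
The pole at $u=z$ cancels in $w-\Delta$, which thus has the form $P/\omega_n$ with $\deg P\le n+1$. On $S\cup\{u_*\}$ we have $|\Delta|\le\gamma_kw$, where $\gamma_k=\exp\{-2kV(\theta',\lambda')+o(k)\}$ does not depend on $z$. By (18),
$$\Bigl|\int w\,d\hat\nu_i-\int w\,d\nu_i\Bigr|\le\gamma_k\Bigl(\int w\,d\hat\nu_i+\int w\,d\nu_i\Bigr).$$

Discretization therefore changes each of the four probabilities entering the odds ratio by a factor of at most $(1+\gamma_k)/(1-\gamma_k)$. With (16), this gives
$$E_k\le4\log\frac{1+\gamma_k}{1-\gamma_k},\qquad\text{so}\qquad\limsup_{k\to\infty}E_k^{1/k}\le q(\theta',\lambda').$$
Letting $\theta'\downarrow\theta$ and $\lambda'\uparrow\lambda$ completes the proof of part (a). ∎

## Appendix E: Construction for $\theta=\lambda$

We discretize the bridge pair with $\phi=1/2$. Put $a_0=a$, $a_1=a^{-1}$ and $R_i(y)=y/(y+a_i)$. For positive numbers $y_1,\dots,y_{2k-2}$, define
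$$\omega(y)=(y+a_0)(y+a_1)\prod_j(y+y_j),\qquad p_i(y^2)=\frac{\omega(y)R_i(y)+\omega(-y)R_i(-y)}{\omega(y)+\omega(-y)}.$$
The numerator and denominator are even polynomials of degree $2k$. Hence $p_i$ is a rational function of $t=y^2$, with $p_i(0)=0$ and $p_i(\infty)=1$.

The phase $\varphi(v)=\arg\omega(\mathrm iv)$ increases from 0 to $k\pi$ on $(0,\infty)$. So $\cos\varphi$ has $k$ positive zeros $v_l$, and these account for all zeros of the denominator. From
$$p_i(-v^2)=\operatorname{Re}R_i(\mathrm iv)-\tan\varphi(v)\operatorname{Im}R_i(\mathrm iv)$$
we read off the residues and obtain
$$p_i(t)=\sum_{l=1}^k\frac{\pi_{il}\,t}{t+v_l^2},\qquad\pi_{il}=\frac{2a_i}{(a_i^2+v_l^2)\,\varphi'(v_l)}>0 .$$
The weights sum to $p_i(\infty)=1$, and
$$\frac{\pi_{1l}}{\pi_{0l}}=\frac{a^2+v_l^2}{1+a^2v_l^2}\in(e^{-\lambda},e^\lambda).$$
With scores $-2\log v_l$, this is a pair in $\mathcal D_k(\lambda)$.

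For $y>0$ and $k\ge2$, put $B=\prod_j(y_j-y)/(y_j+y)\in(-1,1)$ and $\tau=(1+B)/(1-B)$. Substitution gives
$$\frac{p_i}{1-p_i}=\frac y{a_i}\cdot\frac{a_{1-i}+y\tau}{a_{1-i}\tau+y},\qquad e^{N-\theta}=\frac{(a+y\tau)(a^{-1}\tau+y)}{(a\tau+y)(a^{-1}+y\tau)}.$$
In the last fraction, the numerator and denominator are both at least $\tau(1+y^2)$, and they differ by $(a-a^{-1})y(1-\tau^2)$. Therefore
$$|N-\theta|\le4(a-a^{-1})\,\frac y{1+y^2}\,\frac{|B|}{1-B^2}.\tag{19}$$

For every large $n$ there are positive numbers $s_1,\dots,s_n$ with
$$\max_{0\le y\le1}\ y\prod_{j=1}^n\Bigl|\frac{y-s_j}{y+s_j}\Bigr|\le c_8e^{-\pi\sqrt n},$$
where $c_8$ is an absolute constant (Ganelius, 1976; see Tanaka et al., 2016, Theorem 4.2, with exponent 1). Take $n=k-2$ and call the right side $\epsilon_k$. Let the $y_j$ consist of $s_1,\dots,s_{k-2}$, the number $2\epsilon_k$, and the reciprocals of these $k-1$ numbers.

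The right side of (19) is then invariant under $y\mapsto1/y$, so we may assume $y\le1$. Every factor of $B$ has modulus at most 1, and hence $y|B|\le\epsilon_k$. There are two cases.

- If $y\ge2\epsilon_k$, then $|B|\le1/2$, and $y|B|/(1-B^2)\le4\epsilon_k/3$.
- If $y<2\epsilon_k$, then $|B|\le(2\epsilon_k-y)/(2\epsilon_k+y)$, and $y|B|/(1-B^2)\le y|B|/(1-|B|)\le\epsilon_k$.

Thus $E_k\le\tfrac{16}3(a-a^{-1})\epsilon_k=O(e^{-\pi\sqrt k})$ for large $k$. Since $E_k\le\theta$ always, the bound extends to all $k$ after enlarging the constant. This completes the proof of part (b). ∎
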